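\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem{assumption}{Assumption}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newcommand{\E}{\mathbb{E}}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\one}{\mathbf{1}}
\DeclareMathOperator{\diam}{diam}

\title{Why are Trees Pointwise Consistent? A Short Proof}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a short proof of the theorem of Revelas, Boldea and Werker that an honest regression tree is pointwise consistent when its cells shrink and hold at least $n^\alpha$ observations, $\alpha>\frac12$. First, we treat the two-sample estimator for which the theorem was originally proved. The difficulty is to show that a cell chosen by the data cannot have too small a volume, a step so far based on bounds that are uniform over all rectangles. We replace these bounds by a single expectation, which comes down to $\int_0^1|t-a|^{-1/2}dt\le4$. Second, we treat the one-sample estimator for which the theorem was originally stated, using Doob's inequality and no honesty. Shrinking means here that the diameter tends to zero, as it does in the original proof. An example shows that the weaker wording of the original assumption would not suffice.
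\end{abstract}

\section{Introduction}

A regression tree \citep{breiman} predicts at a point $x_0$ by averaging the responses in a rectangular cell around $x_0$. The prediction should be accurate when the cell is small and yet well populated. \citet{rbw}, henceforth RBW, make this precise in the main theorem of their study of subagging: an honest\footnote{Informally, a tree is honest when the responses that it averages played no part in placing its splits. Assumption \ref{a2} gives two formal versions.} tree is consistent at $x_0$ if the cell shrinks to $x_0$ and holds between $n^\alpha$ and $2n^\alpha-1$ of the $n$ observations, for some $\frac12<\alpha<1$.

Their proof grows the tree on one sample and averages over another. Four of its five lemmas compute conditional means and variances. The remaining one deals with the real obstacle. The cell is known to hold many points of the sample that selected it, but what matters is that it receives many points of the other sample. For this it needs a volume much larger than $1/n$. RBW obtain that from the $n^{-1/2}$ rate of convergence of the empirical measure, uniformly over rectangles, which they quote from empirical process theory. \textit{Does a statement about one point $x_0$ need such a tool?}

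It does not, and this note has two parts.

First, we prove the two-sample theorem from first and second moments alone. If a cell contains $x_0$ and an observation, then it contains the rectangle that they span. The volume of that rectangle \textit{does not depend on the tree}, and its inverse square root has a finite mean. Summing over the observations bounds the volume of the cell from below, however the cell was chosen. No Vapnik--Chervonenkis (VC) theory, covering, symmetrization or exponential inequality is involved. The argument occupies Sections \ref{s:reg}--\ref{s:two} and replaces the whole of the original proof.

Second, the theorem in the main text of RBW is worded for a tree that uses the same sample twice, under a conditional independence assumption. Their appendix does not treat this estimator. To cover the theorem under either reading, we prove this version too, by applying Doob's inequality once per coordinate.

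\textbf{Related work.}
Consistency of local averages with weights that ignore the responses goes back to \citet{stone}. For partitions that may use the responses, see \citet{gordon} and \citet{nobel}. The closest recent work is \citet{bladt}, who give elementary proofs for honest trees. Their Theorem 2.3 assumes that $n$ times the volume of the cell diverges. Their Proposition 2.10 derives this from a minimum count $k_n$ in the estimation sample, under a condition of VC form, $n^{4p}e^{-k_n^2/2n}\to0$ in dimension $p$. Like them, we divide the numerator and the denominator of the estimate by the expected count, as is customary for kernel estimators. \citet{bps25,bps26} obtain pointwise bounds without honesty, for cells with as few as order $\log n$ points. They use shattering coefficients and assume sub-Gaussian errors, whereas the theorem considered here allows any error with finite variance.

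The rectangle spanned by $x_0$ and an observation is familiar from the potential, or layered, nearest neighbours of \citet{linjeon} and \citet{biau}. Sublevel sets of its volume are the ``vicinities'' used by \citet{harpeled}. We have not seen it used to bound a negative moment of the volume of a cell (Lemma \ref{l:vol}), and this is the simplification that we claim. Iterating Doob's inequality over coordinates (Lemma \ref{l:max}) is a classical idea of \citet{wichura} and \citet{cairoli}; we include the proof in the form that we need.

\textbf{Organization.}
Section \ref{s:frame} defines the two estimators. Section \ref{s:thm} lists the assumptions, states the theorem and explains the idea. Section \ref{s:rob} asks how far the assumptions on the cells can be weakened, and Section \ref{s:con} concludes. All proofs are in the appendix.

\section{Tree Estimators for Regression}\label{s:frame}

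Let $Y=f(X)+\varepsilon$ with $X\in[0,1]^p$, and let $D_n=\{(X_i,Y_i)\}_{i\le n}$ consist of $n$ independent copies of $(X,Y)$. A \textit{box} is a product of $p$ subintervals of $[0,1]$, called its sides, and $\lambda$ denotes volume. Fix $x_0\in[0,1]^p$ and let $C_n$ be the cell containing $x_0$ in a tree grown on $D_n$. The splitting criterion is irrelevant in what follows: $C_n$ may be any random box that contains $x_0$. Put
\begin{equation}
N_n=\sum_{i=1}^n\one_{X_i\in C_n},\qquad
S_n=\sum_{i=1}^n\one_{X_i\in C_n}\,\varepsilon_i,\qquad
T_n=\frac1{N_n}\sum_{i=1}^n\one_{X_i\in C_n}\,Y_i .
\end{equation}
We call $T_n$ the \textit{one-sample} estimate of $f(x_0)$. Let $D_n'=\{(X_i',Y_i')\}_{i\le n}$ be a second sample with the same law, independent of $(D_n,C_n)$. Define $N_n'$, $S_n'$ and $T_n'$ by the same formulas, with the same cell $C_n$ but with the observations of $D_n'$. We call $T_n'$ the \textit{two-sample} estimate, and set $T_n'=0$ if $N_n'=0$.

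\section{Pointwise Consistency of Trees}\label{s:thm}

We number the assumptions as RBW do.

\begin{assumption}[model]\label{a1}
$X$ is uniform on $[0,1]^p$, $f$ is continuous, $\E[\varepsilon|X]=0$ and $\E[\varepsilon^2|X]=\sigma^2<\infty$.
\end{assumption}

\begin{assumption}[honesty]\label{a2}
Either \textup{(a)} the estimate is $T_n'$, or \textup{(b)} the estimate is $T_n$, and each $Y_i$ is independent of its weight $\one_{X_i\in C_n}/N_n$ given $X_1,\dots,X_n$.
\end{assumption}

\noindent RBW state (b) in their main text and work with (a) in their proof. We cover both, and the independence in (b) will not be needed.

\begin{assumption}[cell count]\label{a3}
Almost surely $h_n\le N_n\le2h_n-1$, where $h_n=\lceil n^\alpha\rceil$ and $\frac12<\alpha<1$.
\end{assumption}

\noindent Only the lower bound enters the proof of the theorem.\footnote{RBW do not round $n^\alpha$. Rounding up leaves the lower bound unchanged and relaxes the upper bound.}

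\begin{assumption}[diameter]\label{a4}
$\diam(C_n)\to0$ in probability.
\end{assumption}

\noindent RBW write their diameter assumption as $\bigcap_nC_n=\{x_0\}$ almost surely. The property that they identify as needed in their sketch, and use in the last step of their proof, is that the diameter tends to zero. We have to assume the latter, because the theorem is false if the intersection condition is taken literally (Proposition \ref{p:diam}).

Write
\[
\Delta_n=\sup_{u\in C_n}|f(u)-f(x_0)|\qquad\text{and}\qquad r_n=\frac{4^p\sqrt n}{h_n}.
\]

\begin{theorem}\label{thm}
Under Assumptions \ref{a1}--\ref{a4}, for every $x_0$, the tree estimate converges to $f(x_0)$ in probability. Moreover, Assumption \ref{a1} and the bound $N_n\ge h_n$ alone imply that, for all $n$ and $\delta>0$,
\begin{align}
\P\big(|T_n'-f(x_0)|>\Delta_n+\delta\big)&\le2(1+\sigma/\delta)\,r_n,\label{e:two}\\
\P\big(|T_n-f(x_0)|>\Delta_n+\delta\big)&\le(\sigma/\delta)\,r_n.\label{e:one}
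\end{align}
\end{theorem}

The idea is as follows. Either estimate is within $\Delta_n$ of $f(x_0)$, apart from the average of the errors in the cell. With two samples, this average is of order $(n\lambda(C_n))^{-1/2}$. Let $\rho(u)$ be the volume of the box spanned by $u$ and $x_0$. At least $h_n$ observations lie in $C_n$, and each has $\rho(X_i)\le\lambda(C_n)$. Hence
\[
\frac{h_n}{\sqrt{\lambda(C_n)}}\le\sum_{i=1}^n\frac1{\sqrt{\rho(X_i)}} .
\]
\textit{The tree has disappeared from the right-hand side}, which is a sum of i.i.d.\ terms with mean at most $4^p$. So $(n\lambda(C_n))^{-1/2}$ has mean at most $r_n$, and $r_n\to0$ because $\alpha>\frac12$. With one sample, the average of the errors is at most $|S_n|/h_n$, and no box can collect an error sum of order larger than $\sqrt n$.

\section{Robustness}\label{s:rob}

Neither result in this section is needed for Theorem \ref{thm}.

\subsection{Cells with Fewer Observations}

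Raising $\rho$ to a different power shows that, with two samples, every $\alpha>0$ will do.

\begin{proposition}\label{p:small}
Suppose that Assumptions \ref{a1} and \ref{a4} hold, and that $N_n\ge h_n$ almost surely for a deterministic sequence with $h_n/(\log n)^p\to\infty$. Then $T_n'\to f(x_0)$ in probability.
\end{proposition}

\subsection{The Intersection Condition}

Trees grown on different sample sizes need not refine one another. Their cells can therefore meet in a single point without any of them being small.

\begin{proposition}\label{p:diam}
\textup{(i)} Assumption \ref{a4} follows from $\bigcap_nC_n=\{x_0\}$ almost surely if the cells are nested. If $p=1$, it follows from Assumptions \ref{a1} and \ref{a3}.

\textup{(ii)} For $p=2$, there are a model and trees that satisfy Assumptions \ref{a1}--\ref{a3} and the intersection condition at every $x_0$, but for which neither $T_n$ nor $T_n'$ is pointwise consistent.
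\end{proposition}

\section{Conclusion}\label{s:con}

The cell that determines a prediction at $x_0$ always contains $x_0$. Because of this, a single integrable function controls the volume of every cell that the tree might select, and the two-sample consistency theorem of RBW reduces to one integral and two variances. The one-sample version needs only Doob's inequality, and holds without honesty.

\appendix

\section{Proofs}

\subsection{Proof of Theorem \ref{thm}}

\subsubsection{The regression term}\label{s:reg}

An average of values of $f$ on $C_n$ is within $\Delta_n$ of $f(x_0)$. Hence
\begin{equation}\label{e:dec}
|T_n-f(x_0)|\le\Delta_n+\frac{|S_n|}{N_n},
\qquad\text{and}\qquad
|T_n'-f(x_0)|\le\Delta_n+\frac{|S_n'|}{N_n'}\quad\text{if }N_n'>0.
\end{equation}

\subsubsection{The volume of the cell}

Let $\mu_n=n\lambda(C_n)$.

\begin{lemma}\label{l:vol}
$\E[\mu_n^{-1/2}]\le r_n$. In particular, $\mu_n>0$ almost surely.
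\end{lemma}

\begin{proof}
Let $\rho(u)=\prod_{j=1}^p|u_j-x_{0,j}|$. If $u\in C_n$, the $j$th side of $C_n$ contains both $u_j$ and $x_{0,j}$, so $\rho(u)\le\lambda(C_n)$. This applies to at least $h_n$ of the $X_i$, and therefore
\begin{equation}\label{e:key}
h_n\,\lambda(C_n)^{-1/2}\le\sum_{i=1}^n\rho(X_i)^{-1/2}.
\end{equation}
Each term on the right has mean $\prod_{j=1}^p\int_0^1|t-x_{0,j}|^{-1/2}dt\le4^p$. Take expectations and divide by $h_n\sqrt n$.
\end{proof}

\subsubsection{The error term with two samples}\label{s:two}

Given $C_n$, the count $N_n'$ is binomial with mean $\mu_n$ and variance at most $\mu_n$. Likewise, $S_n'$ is a sum of independent centred terms with total variance $\sigma^2\mu_n$. The conditional Cauchy--Schwarz inequality and Lemma \ref{l:vol} give
\[
\E\Big|\frac{N_n'}{\mu_n}-1\Big|\le\E[\mu_n^{-1/2}]\le r_n,
\qquad
\E\Big|\frac{S_n'}{\mu_n}\Big|\le\sigma\,\E[\mu_n^{-1/2}]\le\sigma r_n .
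\]
By Markov's inequality, outside an event of probability at most $2r_n+2\sigma r_n/\delta$ we have both $N_n'\ge\mu_n/2>0$ and $|S_n'|\le\delta\mu_n/2$. Then $|S_n'|/N_n'\le\delta$, and (\ref{e:dec}) yields (\ref{e:two}).

\subsubsection{The error term with one sample}

Write $\|Z\|=(\E Z^2)^{1/2}$. Doob's inequality states that $\|\max_{k\le n}Z_k\|\le2\|Z_n\|$ for a nonnegative submartingale $Z_0,\dots,Z_n$.

\begin{lemma}\label{l:max}
Let $z_1,\dots,z_n\in[0,1]^p$ be fixed, and let $\varepsilon_1,\dots,\varepsilon_n$ be independent and centred, with variance $\sigma^2$. Then, the maximum being over all boxes $B$,
\[
\Big\|\max_B\Big|\sum_{i:\,z_i\in B}\varepsilon_i\Big|\,\Big\|\le4^p\sigma\sqrt n .
\]
\end{lemma}

\begin{proof}
For $v\in\mathbb R^n$ and $0\le j\le p$, let $M_j(v)$ be the maximum of $|\sum_{i:\,z_i\in B}v_i|$ over the boxes whose last $p-j$ sides equal $[0,1]$. Each $M_j$ is a seminorm. For the vector $e=(\varepsilon_1,\dots,\varepsilon_n)$ we have $\|M_0(e)\|=\sigma\sqrt n$, so it suffices to prove $\|M_j(e)\|\le4\|M_{j-1}(e)\|$ for $j\ge1$.

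Relabel the pairs $(z_i,\varepsilon_i)$ so that the $j$th coordinates of the $z_i$ are nondecreasing, and put $e_k=(\varepsilon_1,\dots,\varepsilon_k,0,\dots,0)$ for $0\le k\le n$. Restricting the $j$th coordinate to an interval now selects a block of indices $\{k+1,\dots,l\}$, so
\[
M_j(e)\le\max_{k\le l}M_{j-1}(e_l-e_k)\le2\max_kM_{j-1}(e_k).
\]
Since $(e_k)$ is a martingale and $M_{j-1}$ is convex, $M_{j-1}(e_k)$ is a nonnegative submartingale. Its last term is $M_{j-1}(e)$, and Doob's inequality gives the claim.
\end{proof}

Given $X_1,\dots,X_n$, the errors satisfy the hypotheses of Lemma \ref{l:max} with $z_i=X_i$. Since $C_n$ is a box and $N_n\ge h_n$, it follows that $\E[|S_n|/N_n]\le4^p\sigma\sqrt n/h_n=\sigma r_n$. Markov's inequality and (\ref{e:dec}) yield (\ref{e:one}).

\subsubsection{Conclusion of the proof}

Assumption \ref{a3} gives $r_n\le4^pn^{1/2-\alpha}\to0$. Assumption \ref{a4} and the continuity of $f$ at $x_0$ give $\Delta_n\to0$ in probability. By (\ref{e:two}) and (\ref{e:one}), both $T_n'$ and $T_n$ converge to $f(x_0)$ in probability. \qed

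\subsection{Proof of Proposition \ref{p:small}}

For $n\ge8$, let $\beta=1-1/\log n\in[\frac12,1)$. Inequality (\ref{e:key}) remains true with exponent $-\beta$ in place of $-\frac12$. For $a\in[0,1]$ we have $\int_0^1|t-a|^{-\beta}dt\le2/(1-\beta)=2\log n$. As $n^{1-\beta}=\exp(1)<3$,
\[
\E[\mu_n^{-\beta}]\le q_n:=3(2\log n)^p/h_n\to0 .
\]
Once $q_n\le1$, Jensen's inequality gives $\E[\mu_n^{-1/2}]\le q_n^{1/(2\beta)}\le\sqrt{q_n}$. Section \ref{s:two} used $r_n$ only as a bound on this expectation, so (\ref{e:two}) holds with $\sqrt{q_n}$ in place of $r_n$. Finally, $\Delta_n\to0$ in probability as before. \qed

\subsection{Proof of Proposition \ref{p:diam}}

(i) If the cells are nested and meet only in $x_0$, their $j$th sides are nested intervals that meet only in $x_{0,j}$. The lengths of these intervals therefore tend to zero. If $p=1$, let $F_n$ be the empirical distribution function of the $X_i$. The length of $C_n$ is at most
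\begin{equation}\label{e:gc}
2h_n/n+2\sup_{t\in[0,1]}|F_n(t)-t|,
\end{equation}
which tends to zero almost surely by the Glivenko--Cantelli theorem.

(ii) Let $X=(U,V)$ be uniform on the square, let $f(u,v)=v$, and let $\varepsilon$ be standard normal and independent of $X$. For odd $n$, cut the square into $\lfloor n/h_n\rfloor$ strips with counts as equal as possible, splitting only on the first coordinate, midway between consecutive order statistics of the $U_i$. For even $n$, do the same with the second coordinate. The counts lie in $[h_n,2h_n-1]$. They are asymptotic to $n^\alpha$, so the unrounded bounds also hold for large $n$. The weights depend on the covariates only, so Assumption \ref{a2} holds in either form. By (\ref{e:gc}), the widths of the strips tend to zero almost surely. Since their directions alternate, $\bigcap_nC_n=\{x_0\}$ at every $x_0$.

For odd $n$, both estimates are tree estimates in the one-dimensional model with covariate $U$, constant regression function $\frac12$ and error $Y-\frac12$. This error is centred, has finite variance and is independent of $U$. Thus (\ref{e:two}) and (\ref{e:one}) apply to that model with $\Delta_n=0$, and both estimates tend to $\frac12$ in probability along odd $n$. They are inconsistent at every $x_0$ whose second coordinate differs from $\frac12$. \qed

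\end{document}
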